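# Quantization in Multi-Stage Quadratic Cheap Talk: An Exact Criterion, Generic Sources and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study perfect Bayesian equilibria of finitely repeated cheap talk with quadratic costs, a nonzero bias, and an i.i.d. scalar source that has a density and finite variance. Sarıtaş, Yüksel and Gezici stated that all stages are quantized if the single-stage game has finitely many equilibria, each with finitely many bins. We show that this hypothesis is insufficient for three or more stages, and we replace it by an exact one. All stages are quantized at all horizons if and only if the set of equilibrium distortions has Lebesgue measure zero at every horizon. If this fails for a bounded source, long games have equilibria in which a positive fraction of the stages is fully revealing. The criterion holds, for all nonzero biases at once, on a dense $G_\delta$ set of densities on $[0,1]$. After a small random perturbation of any positive analytic density on $[0,1]$, every stage almost surely has finitely many bins. For log-concave sources the last two stages are quantized, and the number two is best possible. All stages are quantized if the log-concave density is also monotone in the direction of the bias.

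## 1. Introduction

In cheap talk, an encoder observes a random variable and sends a costless message to a decoder, whose decision the two players evaluate differently. Crawford and Sobel [2] found that this conflict forces the encoder to quantize. This paper asks when the same is true at every stage of a repeated game.

The model is that of [1]. Let $m_0,\dots,m_{N-1}$ be i.i.d. real random variables with density $f$ and variance $\sigma^2<\infty$, and let $b\neq0$. These assumptions are in force throughout. At stage $k$ the encoder sends a real message $x_k=\gamma^e_k(m_{[0,k]},x_{[0,k-1]},\xi)$, and the decoder chooses $u_k=\gamma^d_k(x_{[0,k]})$. The policies are Borel, and $\xi$ is an optional private random seed independent of the source. The costs are
$$J^e=\mathbb E\sum_{k=0}^{N-1}(m_k-u_k-b)^2,\qquad J^d=\mathbb E\sum_{k=0}^{N-1}(m_k-u_k)^2. \tag{1}$$

As in [1], Nash equilibria are understood in the perfect Bayesian sense. A pair of policies is an **equilibrium** if the following hold.

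- **(E1)** At every stage and for every value of the encoder's information, the remaining part of $\gamma^e$ minimizes the encoder's expected remaining cost against $\gamma^d$.
- **(E2)** $u_k=\mathbb E[m_k\mid x_{[0,k]}]$ almost surely, for every $k$.

Condition (E2) describes the decoder's best response, because the encoder does not observe the decisions. It implies $J^e=J^d+Nb^2$. We call $J^d$ the *distortion*. None of the equilibria that we construct uses a seed.

Stage $k$ is **quantized** if, given almost any $x_{[0,k-1]}$, there are countably many disjoint intervals (*bins*) of total probability one such that $u_k$ is almost surely determined by the bin containing $m_k$. Only bins of positive probability are counted. The stage is **fully revealing** if $u_k=m_k$ almost surely.

### 1.1 Literature Review

Single-stage quantization was proved in [2] for bounded sources and in [3] for arbitrary scalar sources. The closest work to ours is [1]. It shows that the last stage of the multi-stage game is quantized, and its Theorem 2.4 asserts this for all stages under a finiteness assumption recalled in Section 2. Kazıklı et al. [4] study the single-stage equilibria of log-concave sources. Their results show that the assumption fails for Gaussian sources, and for exponential sources when $b>0$.

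Golosov et al. [5] obtain full revelation when the source is constant in time. Kolotilin and Li [6] study repeated communication with monetary transfers, and Jain [7] studies uniform equilibria for finite-state Markov sources. Neither addresses quantization in the present game.

Several of our tools are borrowed.

- The recursion on equilibrium values follows Abreu, Pearce and Stacchetti [8]. Using different stage equilibria as rewards over a finite horizon goes back to Benoît and Krishna [9].
- Kuvalekar, Lipnowski and Ramos [10] identify continuation values in repeated cheap talk with burned money. Austen-Smith and Banks [11] and Kartik [12] show that a continuum of burning levels supports revelation.
- The genericity proof is a jet transversality argument in the manner of Thom; see [13].
- Log-concavity is a classical source of uniqueness for quantizers [14].
- The covering argument in Appendix C is modeled on expansions in non-integer bases [15].

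Over a finite horizon, the available burning levels are generated by the game itself and may or may not contain a continuum. Deciding which is the main task of this paper.

### 1.2 Contributions

(i) We give a necessary and sufficient condition for all stages to be quantized at all horizons. For bounded sources, the only alternative is that long games admit a positive fraction of fully revealing stages (Theorem 2.1).

(ii) For generic densities on $[0,1]$, we prove quantization of all stages, for all horizons and all $b\ne0$, without any assumption on the single-stage equilibria (Theorem 3.1).

(iii) For every log-concave source, including the Gaussian, the last two stages are quantized. All stages are quantized if $bf$ is also nondecreasing on the support (Theorem 3.2). An exponential source with small $b>0$ has a non-quantized three-stage equilibrium (Theorem 4.2).

(iv) We show that [1, Theorem 2.4] is false as stated for every $N\ge3$ (Theorem 4.1). Its hypothesis therefore has to be replaced and cannot merely be weakened.

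## 2. Multi-Stage Cheap Talk with an i.i.d. Source

We first recall the hypothesis of [1, Theorem 2.4]. Equilibria with almost surely equal decisions are identified.

**Assumption 2.1** ([1]). *In the single-stage game, the number of bins is bounded over all equilibria, and each number of bins is attained by only finitely many equilibria.*

We do not impose this assumption. We work instead with the set $\mathcal D_n$ of distortions of $n$-stage equilibria, with $\mathcal D_0=\{0\}$. Playing one equilibrium and then another, regardless of the history, gives an equilibrium. Hence
$$\mathcal D_n+\mathcal D_{n'}\subset\mathcal D_{n+n'}. \tag{2}$$
Moreover, after almost every history $x_{[0,k-1]}$, an $N$-stage equilibrium continues as an $(N-k)$-stage equilibrium. Its seed is $(\xi,m_{[0,k-1]})$ with the conditional law given that history, which is independent of the future source.

### 2.1 Reduction to a Single Stage

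Let $K\subset[0,\infty)$ be compact. A *menu over $K$* is a nonempty closed set $C\subset\mathbb R\times K$. Its elements $(u,G)$ consist of a decision and a continuation distortion. Put
$$V(m)=\min_{(u,G)\in C}\,(m-b-u)^2+G, \tag{3}$$
and let $(u_C(m),G_C(m))$ be the minimizer with the largest $u$.

If $(u,G)$ is optimal for $m$ and $(u',G')$ for $m'>m$, adding the two optimality inequalities gives $u\le u'$. Thus $u_C$ is nondecreasing, and the minimizer is unique for all but countably many $m$. The menu is *consistent* if $u_C(m)=\mathbb E[m\mid u_C(m)]$ almost surely. Its *value* is
$$v(C)=\mathbb E\big[(m-u_C(m))^2+G_C(m)\big].$$

**Lemma 2.1.** *For every $n\ge0$ the following hold.*

*(a) The set $\mathcal D_n$ is nonempty and compact. For each $D\in\mathcal D_n$ one can choose a seedless $n$-stage equilibrium of distortion $D$, with policies jointly Borel in $D$ and their arguments.*

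*(b) In every $(n+1)$-stage equilibrium, $u_0=u_C(m_0)$ almost surely and $J^d=v(C)$ for some consistent menu $C$ over $\mathcal D_n$. Every consistent menu over $\mathcal D_n$ arises in this way.*

*Proof.* Part (a) is trivial for $n=0$. Assume it for $n$. We prove (b) for $n$, and then (a) for $n+1$.

Take an $(n+1)$-stage equilibrium. The pair $(m_0,\xi)$ affects neither the later source nor the later cost functions. By (E1), the encoder's expected cost after sending $x_0=x$ therefore depends only on $x$. Write it as $G(x)+nb^2$. Then $G(x_0)\in\mathcal D_n$ almost surely.

Let $C$ be the support of the law of $(u_0,G(x_0))$. By (E1), the realized pair is optimal for $m_0$ among all pairs $(\gamma^d_0(x),G(x))$, and hence in $C$. Since $m_0$ has no atoms, this pair equals $(u_C(m_0),G_C(m_0))$ almost surely. Thus $J^d=v(C)$, and (E2) gives consistency.

Conversely, let $C$ be consistent. The encoder sends $x_0=u_C(m_0)$. On receiving $x$, the decoder selects the pair in $C$ whose decision is nearest to $x$, breaking ties by the smaller $u$ and then the smaller $G$. It plays $u$, and the game continues with the equilibrium of distortion $G$ from (a). Every message leads to a pair in $C$, so (E1) holds. Consistency gives (E2) at stage $0$, and the continuation equilibria give it afterwards.

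For compactness, recall that the closed subsets of $\mathbb R\times\mathcal D_n$ form a compact metrizable space under Kuratowski convergence. A consistent menu contains a decision with $u^2\le\mathbb Em^2$. Comparing with this decision in (3) gives $|u_C(m)|\le2|m|+\text{const}$, uniformly over consistent menus.

Suppose consistent menus $C_j$ converge to $C$. Then $C$ is nonempty, and every limit point of $(u_{C_j}(m),G_{C_j}(m))$ is optimal for $m$ in $C$. So these pairs converge to $(u_C(m),G_C(m))$ for all but countably many $m$. Consistency means that $\mathbb E[(m-u_C)\phi(u_C)]=0$ for every bounded continuous $\phi$. By dominated convergence, $C$ is consistent and $v(C_j)\to v(C)$.

Thus $v$ maps a nonempty compact metric space continuously onto $\mathcal D_{n+1}$; nonemptiness follows from the one-point menus with $u=\mathbb Em$. Such a map has a Borel right inverse. The policies just constructed are jointly Borel in $C$ and their arguments, so (a) follows for $n+1$. ∎

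The next lemma is the usual envelope test. We use it to build menus.

**Lemma 2.2.** *Let $I$ be an interval containing the support, let $u:I\to\mathbb R$ be nondecreasing, and let $G:I\to K$. Suppose $(m-b-u(m))^2+G(m)$ is continuous. Suppose also that $I$ has a locally finite partition into intervals, on each of which either*

- *$G$ is constant and $u$ equals the centroid of the interval, or*
- *$u(m)=m$ and $G(m)+2bm$ is constant.*

*Then the closure of $\{(u(m),G(m)):m\in I\}$ is a consistent menu $C$, and $(u_C,G_C)=(u,G)$ almost surely.*

*Proof.* The function $\varphi(m)=2(m-b)u(m)-u(m)^2-G(m)$ is continuous and has derivative $2u$ inside each piece. It is therefore convex, with subgradient $2u$. The cost to $m$ of the pair assigned to $m'$ is
$$(m-b)^2-\varphi(m')-2u(m')(m-m')\ \ge\ (m-b)^2-\varphi(m),$$
with equality for $m'=m$. Consistency is immediate. ∎

### 2.2 An Exact Criterion for Quantization

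**Theorem 2.1.**

*(i) If $\mathcal D_n$ has Lebesgue measure zero, then for every $N>n$, stage $N-1-n$ of every $N$-stage equilibrium is quantized.*

*(ii) If some $\mathcal D_n$ has positive measure, then for all large $N$ there is an equilibrium whose first stage is not quantized. Hence all stages of all equilibria are quantized for every $N$ if and only if every $\mathcal D_n$ has measure zero.*

*(iii) If some $\mathcal D_n$ has positive measure and the source is bounded, there is $\rho>0$ such that, for all large $N$, some equilibrium is fully revealing in its first $\lfloor\rho N\rfloor$ stages.*

*Proof.* (i) By Lemma 2.1 it suffices to show that a consistent menu $C$ over a null set $K$ is quantized. The level sets of $u_C$ are intervals, and only countably many are nondegenerate. Let $S$ be the union of the singleton level sets. We must show that $S$ has probability zero.

The value $u_C(m)$ determines whether $m\in S$, and on $S$ it determines $m$. By consistency, $S'=\{m\in S:u_C(m)=m\}$ has the same probability as $S$. For $m,m'\in S'$, optimality gives $b^2+G_C(m)\le(m-b-m')^2+G_C(m')$. Combining this with the symmetric inequality,
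$$|G_C(m)-G_C(m')+2b(m-m')|\le(m-m')^2 .$$
If $|m-m'|\le|b|$, it follows that $|G_C(m)-G_C(m')|\ge|b|\,|m-m'|$. So the part of $S'$ in any interval of length $|b|$ is a Lipschitz image of a subset of $K$. It is therefore Lebesgue null, and $S$ has probability zero.

(ii) By Steinhaus's theorem, the sum of two measurable sets of positive measure contains an interval. So $\mathcal D_{2n}$ contains an interval of some length $\eta>0$. By (2), for $n'\ge2n$ the set $\mathcal D_{n'}$ contains an interval of length $\eta\lfloor n'/(2n)\rfloor$.

Choose $s<t$ that split the line into three intervals of positive probability. Let $u(m)=m$ on $[s,t]$, and let $u$ be the centroid on each outer interval. The conditions of Lemma 2.2 determine a bounded function $G$ up to an additive constant. For large $N$ its range can be placed in $\mathcal D_{N-1}$. Lemma 2.1 then gives an equilibrium that reveals every $m_0\in(s,t)$.

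(iii) Let the support lie in a closed interval $I$ of length $L$, and put $j=\lfloor\rho N\rfloor$. For small $\rho$ and large $N$, the set $\mathcal D_{N-j}$ contains an interval of length $2|b|Lj$. Choose $g$ so that $g-2b\sum_{k<j}u_k\in\mathcal D_{N-j}$ whenever all $u_k\in I$.

For $k<j$, let $x_k=m_k$ and let $u_k$ be the point of $I$ nearest to $x_k$. Afterwards, play the equilibrium of distortion $g-2b\sum_{k<j}u_k$. The identity
$$(m-b-u)^2-2bu=(m-u)^2+b^2-2bm \tag{4}$$
shows that truthful reporting is optimal after every history. Thus (E1) and (E2) hold. ∎

**Remark 2.1.** Assumption 2.1 makes $\mathcal D_1$ finite, so it does imply that the last two stages are quantized. Part (i) obtains this from the weaker condition that $\mathcal D_1$ is null.

## 3. Sources with Quantized Equilibria

To apply Theorem 2.1 we must control the sets $\mathcal D_n$. Consider a consistent menu over a finite set $K$. It is quantized by the proof of Theorem 2.1(i), and each bin contains its own decision.

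If two bins have the same $G$ and decisions $u<u'$, they lie on opposite sides of $(u+u')/2+b$. Therefore
$$u'-u\ge2|b|. \tag{5}$$
So an interval of length $L$ contains the decisions of at most $|K|(1+L/(2|b|))$ bins. In particular, only finitely many bins meet a bounded interval.

Now suppose that $f$ is continuous and positive on an interval $(l,r)$ and vanishes outside its closure. For edges $l=t_0<t_1<\dots<t_\nu=r$, let $p_i$ and $\mu_i$ be the probability and centroid of $(t_{i-1},t_i)$. Put
$$a_i=t_i-\mu_i,\qquad c_i=\mu_i-t_{i-1}.$$
If bin $i$ has continuation distortion $G_i$, indifference at the edges reads
$$\Phi_i(t):=(a_i-b)^2-(c_{i+1}+b)^2=G_{i+1}-G_i,\qquad1\le i<\nu. \tag{6}$$
If the edges move with velocities $\dot t_i$, write $y_i=f(t_i)\dot t_i$ and $y_0=y_\nu=0$. Terms containing $y_0$ or $y_\nu$ are omitted. Differentiation gives
$$\dot\mu_i=\frac{c_iy_{i-1}+a_iy_i}{p_i},\qquad
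\tfrac12\dot\Phi_i=(a_i+c_{i+1})\frac{y_i}{f(t_i)}-(a_i-b)\dot\mu_i-(c_{i+1}+b)\dot\mu_{i+1}. \tag{7}$$

Call $(f,b)$ *regular* if $\Phi(t)=\Delta$ has finitely many solutions for every $\nu\ge2$ and every $\Delta\in\mathbb R^{\nu-1}$. Assumption 2.1 concerns only $\Delta=0$.

**Lemma 3.1.** *Let $(f,b)$ be regular. Suppose that for each finite $K$, the number of bins is bounded over all consistent menus over $K$; this is automatic for a bounded source. Then every $\mathcal D_n$ is finite, and every stage of every equilibrium is quantized with finitely many bins.*

*Proof.* If $\mathcal D_n$ is finite, there are finitely many choices of $\nu$ and $G_1,\dots,G_\nu\in\mathcal D_n$. For each choice, (6) has finitely many solutions. These data determine $v(C)$, so $\mathcal D_{n+1}$ is finite by Lemma 2.1. Induction finishes the proof. ∎

### 3.1 Generic Sources

The next theorem removes all hypotheses on single-stage equilibria for generic densities on $[0,1]$. The exceptional set depends on neither the bias nor the horizon. The proof is given in Appendix A.

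**Theorem 3.1.**

*(i) Let $f_0$ be positive on $[0,1]$ and real analytic in a neighborhood of it, and let $0<2\varepsilon<\min_{[0,1]}f_0$. Let $\zeta_0,\zeta_1,\dots$ be independent, with $\zeta_h$ uniform on $[-\varepsilon2^{-h},\varepsilon2^{-h}]$. Let $f$ be the density on $[0,1]$ proportional to*
$$f_0(m)+\sum_{h\ge0}\zeta_hm^h .$$
*With probability one, the following holds for every $b\ne0$ and every $N$: the set $\mathcal D_N$ is finite, and all stages of every equilibrium are quantized with finitely many bins.*

*(ii) Give the probability densities on $[0,1]$ the $L^1$ metric. Those for which all stages of every equilibrium are quantized, for every $b\neq0$ and every $N$, form a dense $G_\delta$ set.*

### 3.2 Log-Concave Sources

The following conditions can be checked directly and allow unbounded support. The proof is given in Appendix B.

**Theorem 3.2.** *Let $f$ be log-concave.*

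*(i) For every $b\ne0$ and $N\ge2$, the last two stages of every equilibrium are quantized, possibly with infinitely many bins.*

*(ii) If $bf$ is nondecreasing on the support, then for every $N$ the set $\mathcal D_N$ is finite, and all stages of every equilibrium are quantized with finitely many bins.*

Part (i) covers Gaussian, Laplace and logistic sources, which violate Assumption 2.1 by [4, Theorem 4]. Part (ii) covers the uniform source with any $b\ne0$, and the exponential and half-Gaussian sources with $b<0$.

## 4. Sources with Non-Quantized Equilibria

### 4.1 A Source with Finitely Many Single-Stage Equilibria

**Theorem 4.1.** *For $b=3/4$ there is a bounded density with bounded support that satisfies Assumption 2.1 and has the following properties. For every $N\ge3$, some equilibrium has $u_0=m_0$ with probability $1/2$, so its first stage is not quantized. For some $\rho>0$ and all large $N$, some equilibrium has $\lfloor\rho N\rfloor$ fully revealing stages.*

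*Proof.* **The source.** Let $d(q)$ be the solution near $q=1/2$ of
$$q(1-q)\,d'=(q-\tfrac12)d-b+\frac1{2d},\qquad d(\tfrac12)=2,$$
and put
$$\tau(q)=(q-\tfrac12)d+b-\frac1{2d}.$$
Then $\big(-q(1-q)d\big)'=\tau$. At $q=1/2$ we have $\tau=1/2$, $d'=-2$ and $\tau'=7/4$.

Fix $q_0<1/2$ so close to $1/2$ that $d,\tau,\tau'$ are positive on $[q_0,1/2]$ and $z=-(1-q_0)d(q_0)$ is within $1/20$ of $-1$. Put
$$\lambda=2b\int_{q_0}^{1/2}d(q)\,\mathrm dq,\qquad\eta=\min\{1/20,\lambda/3\}.$$
Define the source by its quantile function $Q$:

- on $(0,q_0)$, $Q$ increases affinely from $z-\eta$ to $z+\eta$;
- on $[q_0,1/2]$, $Q=\tau$;
- on $(1/2,1)$, $Q$ increases affinely from $1-\eta$ to $1+\eta$.

This source has a bounded density supported in $[-1.1,1.1]$. For $q\in[q_0,1/2]$ we have $\int_0^qQ=-q(1-q)d(q)$, so the mean is zero. Splitting the source at such a quantile $q$ gives the centroids
$$\mu_-(q)=-(1-q)d(q),\qquad\mu_+(q)=q\,d(q).$$

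**One stage.** By (5), three decisions would span at least $4b=3$, so there are at most two bins. A two-bin equilibrium is determined by the probability $q$ of its lower bin. Writing $\mu_\pm(q)$ for the two centroids, its indifference point is $h(q)=b+(\mu_-(q)+\mu_+(q))/2$. Unless $q\in\{q_0,1/2\}$, it must satisfy $Q(q)=h(q)$.

On $(q_0,1/2)$ we have $h-Q=1/(2d)\ne0$. On each of $(0,q_0)$ and $(1/2,1)$, the difference $Q-h$ is a rational function of $q$. Its limits at $0$ and $1$ are $Q(0+)/2-b$ and $Q(1-)/2-b$, both nonzero. So it has finitely many zeros, and Assumption 2.1 holds.

The non-informative equilibrium has distortion $\sigma^2$. The split at $q=1/2$ has decisions $\pm1$, and its indifference point $3/4$ lies in the gap between the two halves. It is therefore an equilibrium, with distortion $\sigma^2-1$.

**Two stages.** For $q\in[q_0,1/2]$, consider the menu
$$\{(\mu_-(q),\sigma^2),\ (\mu_+(q),\sigma^2-1)\}$$
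over $\mathcal D_1$. The cost of the first pair minus that of the second is $2d(q)(m-\tau(q))$, so the menu is consistent. Its value is
$$2\sigma^2-q(1-q)d^2-(1-q).$$
By the differential equation, the derivative of this value is $2bd$. Hence $\mathcal D_2$ contains an interval $[g-\lambda/2,g+\lambda/2]$.

**Three stages.** Since $2b\eta\le\lambda/2$, the set
$$C=\{(-1,g)\}\cup\{(u,\,g-2b(u-1)):|u-1|\le\eta\}$$
is a menu over $\mathcal D_2$. For a source value $m$, the pair indexed by $u$ costs
$$u^2+2-2m(u+1)$$
more than $(-1,g)$. If $m\le1/2$, this is at least $u^2-u+1>0$. If $|m-1|\le\eta$, it is minimized at $u=m$, where it equals $2-2m-m^2<0$.

So the lower half of the source is pooled at its centroid $-1$, and the upper half is revealed. The menu is consistent, and Lemma 2.1 gives the required three-stage equilibrium. Appending non-informative stages covers $N>3$. The last assertion follows from Theorem 2.1(iii). ∎

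**Remark 4.1.** The induction in [1, Theorem 2.4] applies the finiteness of single-stage equilibria to a stage whose messages carry different continuation costs. The two-stage family above shows that this step fails.

### 4.2 The Exponential Source

The source in Theorem 4.1 is specially designed. Non-quantized equilibria also occur for a standard unbounded source, which shows that Theorem 3.2(i) is sharp. The proof is given in Appendix C.

**Theorem 4.2.** *Let $f(m)=e^{-m}$ on $[0,\infty)$.*

*(i) All stages of all equilibria are quantized for every $N$ if and only if $b<0$.*

*(ii) For all sufficiently small $b>0$ and every $N\ge3$, some equilibrium has $u_0=m_0$ whenever $m_0\in(0,1)$.*

## 5. Concluding Remarks

For an i.i.d. source with a density and finite variance, quantization at all horizons is decided by the Lebesgue measure of the sets of equilibrium distortions. It holds for generic densities on $[0,1]$ and for log-concave densities that are monotone in the direction of the bias. It does not follow from finiteness of the single-stage equilibria. For the Gaussian source we have proved quantization only in the last two stages, and the earlier stages remain open. Markov sources are not treated here.

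## Appendix A. Proof of Theorem 3.1

**Part (i).** By Lemma 3.1 it suffices to prove that, almost surely, $(f,b)$ is regular for every $b\neq0$. Centroids do not depend on normalization, so we leave $f$ unnormalized. First let $b>0$. We show that a failure of regularity imposes arbitrarily many independent conditions on $f$.

*Step 1: an arc of solutions.* The centroid of $(s,t)$ is
$$\frac{\int_0^1(s+\lambda(t-s))\,f(s+\lambda(t-s))\,\mathrm d\lambda}{\int_0^1f(s+\lambda(t-s))\,\mathrm d\lambda},$$
which is analytic in a neighborhood of $[0,1]^2$. So the solution set of $\Phi(t)=\Delta$ is bounded and semianalytic. Every such set is a finite union of connected analytic submanifolds [16, Section 2]. If it is infinite, it therefore contains an analytic arc with nonzero velocity.

Along the arc, (7) gives
$$(a_i+c_{i+1})\frac{y_i}{f(t_i)}=(a_i-b)\frac{c_iy_{i-1}+a_iy_i}{p_i}+(c_{i+1}+b)\frac{c_{i+1}y_i+a_{i+1}y_{i+1}}{p_{i+1}}. \tag{8}$$
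The coefficient of $y_{i+1}$ is positive, so $y_1=0$ would force all $y_i=0$. We may thus parametrize the arc so that $y_1\equiv1$.

Let $j\ge1$ be the least index with $y_{j+1}\equiv0$; it exists because $y_\nu=0$. Pass to a subarc on which $y_j\ne0$. On this subarc $t_j$ moves and $t_{j+1}$ is constant.

*Step 2: conditions on the derivatives of $f$.* Put $F(t)=\int_0^tf$ and $M(t)=\int_0^tmf(m)\,\mathrm dm$, and let
$$Z=\big(b,\ (t_i,F(t_i),M(t_i))_{1\le i\le j+1}\big).$$
For $i\le j+1$, the quantities $p_i,a_i,c_i$ are rational functions of $Z$. Equations (8) for $i<j$ express $y_2,\dots,y_j$ rationally in $Z$ and $f(t_1),\dots,f(t_{j-1})$. Equation (8) for $i=j$ has $y_{j+1}=0$ and a nonzero left side. It can therefore be solved for $f(t_j)$:
$$f(t_j)=R_0\big(Z,f(t_1),\dots,f(t_{j-1})\big).$$

For $i\le j$, the derivatives of $t_i$, $F(t_i)$ and $M(t_i)$ along the arc are $y_i/f(t_i)$, $y_i$ and $t_iy_i$. For $i=j+1$ they vanish. Differentiate the last identity repeatedly, dividing each time by $\dot t_j=y_j/f(t_j)\ne0$. This yields, for every $s\ge0$,
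$$f^{(s)}(t_j)=R_s\Big(Z,\ \big(f^{(h)}(t_i)\big)_{i<j,\,h\le s},\ \big(f^{(h)}(t_j)\big)_{h<s}\Big). \tag{9}$$
The rational functions $R_s$ depend only on $j$ and $s$, and not on $f$, $\nu$ or $\Delta$. All denominators used to form them are nonzero on the subarc.

*Step 3: counting dimensions.* Fix $j$. Let $B_j$ be the event that the $j+3$ equations (9) with $0\le s\le j+2$ hold, with nonzero denominators, for some $b>0$ and $0<t_1<\dots<t_{j+1}\le1$. It is the projection of a $\sigma$-compact set, and hence Borel. We show that it has probability zero.

Put $d=(j+1)(j+5)$ and fix all $\zeta_h$ with $h>d$. Let $\zeta=(\zeta_0,\dots,\zeta_d)$ range over $\mathbb R^{d+1}$, and allow $t_{j+1}$ to exceed $1$ slightly so that the parameter domain is open. With $H(t)=\int_0^t(t-m)f(m)\,\mathrm dm$, we have
$$F=H',\qquad M=tH'-H,\qquad f^{(h)}=H^{(h+2)}.$$
Varying $\zeta$ adds to $H$ an arbitrary polynomial $t^2P(t)$ with $\deg P\le d$. By Hermite interpolation, the derivatives of $H$ of orders $0,\dots,j+4$ at the distinct positive points $t_1,\dots,t_{j+1}$ can be varied independently.

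In particular, we can vary $f(t_j),\dots,f^{(j+2)}(t_j)$ while fixing all other quantities in (9). In these variables the Jacobian of (9) is triangular with unit diagonal. Thus the $j+3$ equations have full rank. Their solutions $(\zeta,t_1,\dots,t_{j+1},b)$ form a manifold of dimension
$$(d+1)+(j+2)-(j+3)=d.$$
Its projection to the $\zeta$-space $\mathbb R^{d+1}$ is null. By Fubini's theorem, $B_j$ has probability zero.

Outside $\bigcup_jB_j$, the pair $(f,b)$ is regular for every $b>0$. The reflection $m\mapsto1-m$ changes the sign of $b$ and acts invertibly on polynomials of degree at most $d$. The same argument therefore covers $b<0$.

**Part (ii).** Write $\mathcal D_n(f,b)\subset[0,n]$ to show the dependence on the data. We claim that this correspondence has a closed graph, and argue by induction on $n$.

Let $f_j\to f$ in $L^1$, $b_j\to b\ne0$ and $D_j\to D$, with $D_j\in\mathcal D_{n+1}(f_j,b_j)$. The proof of Lemma 2.1 gives consistent menus $C_j\subset[0,1]\times\mathcal D_n(f_j,b_j)$ of value $D_j$. A subsequence converges to a menu $C$, which is over $\mathcal D_n(f,b)$ by induction. As in that proof, the selected pairs converge for all but countably many $m$. They are bounded, so consistency and the value pass to the limit. Hence $D\in\mathcal D_{n+1}(f,b)$.

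Consequently, any open set containing $\mathcal D_n(f,b)$ contains $\mathcal D_n(f',b')$ for all nearby $(f',b')$. The Lebesgue measure of $\mathcal D_n(f,b)$ is thus upper semicontinuous. By compactness of the range of $b$, each set
$$O_{n,h}=\{f:\operatorname{Leb}\mathcal D_n(f,b)<1/h\text{ whenever }1/h\le|b|\le h\}$$
is open. By Theorem 2.1, the set in (ii) equals $\bigcap_{n,h\ge1}O_{n,h}$. It is dense by part (i), since positive polynomial densities are dense and $\varepsilon$ may be arbitrarily small. ∎

## Appendix B. Proof of Theorem 3.2

By reflection we may take $b>0$. Let $\mu(s,t)$ be the centroid of $(s,t)$, where infinite endpoints are allowed.

**Shifting an interval.** For $h>0$ and intervals of positive probability,
$$\mu(s+h,t+h)\le\mu(s,t)+h, \tag{10}$$
with equality only if $\log f$ is finite and affine on $(s,t+h)$.

Indeed, $f(m+h)/f(m)$ is nonincreasing. So the conditional law on $(s+h,t+h)$, shifted back by $h$, is stochastically below the conditional law on $(s,t)$. Equal means force equal laws. In that case $f>0$ on $(s,t+h)$ and $\log f(m+h)-\log f(m)$ is constant on $(s,t)$. Concavity then makes $\log f$ affine there.

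For a bounded interval in the support, with $p,a,c$ as in Section 3, put
$$\alpha=\partial_s\mu=cf(s)/p,\qquad\beta=\partial_t\mu=af(t)/p,$$
using one-sided limits at the boundary. By (10), $\alpha+\beta\le1$. Taking $s=-\infty$ gives $\beta\le1$ for a leftmost bin.

**Location of the edges.** Suppose $l=-\infty$, and let $t^*\le r$ be a finite point to the left of which $f$ is nondecreasing. Take a consistent menu over a finite set $K$. A bounded bin to the left of $t^*$ has $a_i\le c_i$, so
$$V(t_i)-V(t_{i-1})=(a_i-b)^2-(c_i+b)^2\le-2b\,(t_i-t_{i-1}).$$
At an edge $t_i\le t^*$, (10) gives $a_i\le A:=t^*-\mu(-\infty,t^*)$. Hence $0\le V(t_i)\le(A+b)^2+\max K$. Any two finite edges in $(-\infty,t^*]$ are therefore at distance at most
$$\frac{(A+b)^2+\max K}{2b}. \tag{11}$$
In particular, there is always a leftmost bin. This is also clear when $l$ is finite.

**Part (i).** By Theorem 2.1(i), it suffices to show that $\mathcal D_1$ is countable. We show that each $\nu\in\{2,3,\dots,\infty\}$ admits at most one single-stage equilibrium. For finite $\nu$ this is known; see [4]. We include that case because the comparison argument, of the type used in [2], handles all $\nu$ together.

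Use $t_0=-\infty$, and $t_\nu=+\infty$ if $\nu$ is finite. Indifference gives $c_{i+1}=a_i-2b$, so $t_1$ determines the equilibrium. Suppose two equilibria with the same $\nu$ have $t_1'>t_1$. Let $\delta$ denote primed minus unprimed quantities.

We claim that for $1\le i<\nu$ we have $\delta t_i>0$ and $\delta a_i\ge0$, and that $\delta a_i=0$ only if $\log f$ is affine on $(-\infty,t_i')$. For $i=1$ this is (10). For the induction step, $\delta c_i=\delta a_{i-1}\ge0$ and (10) give
$$\mu(t'_{i-1},t'_i)\ge\mu_i+\delta t_{i-1}\ge\mu(t'_{i-1},t_i+\delta t_{i-1}).$$
Thus $\delta t_i\ge\delta t_{i-1}$. It follows that
$$\mu'_i\le\mu(t_{i-1}+\delta t_i,t'_i)\le\mu_i+\delta t_i,$$
which says $\delta a_i\ge0$. Equality forces $\delta t_i=\delta t_{i-1}$ and makes $\log f$ affine on $(t_{i-1},t_i')$. It also forces $\delta a_{i-1}=\delta c_i=0$. The two intervals on which $\log f$ is then affine overlap, proving the claim.

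If $\nu$ is finite, $\delta c_\nu=\delta a_{\nu-1}\ge0$, whereas (10) gives $\delta c_\nu\le0$. The two equality cases make $\log f$ affine on $\mathbb R$, which is impossible.

If $\nu=\infty$, the edges tend to $+\infty$, and every bin has length at least $a_i\ge2b$. Far to the right, $f'\le-\omega f$ almost everywhere, for some $\omega>0$. Consider an interval $(s,t)$ there of length at least $2b$. The function $P(x)=\int_{t-x}^tf$ satisfies $P'\ge f(t)+\omega P$, so $x\le\omega^{-1}\log(1+\omega P(x)/f(t))$. Averaging with respect to $\mathrm dP/p$ gives
$$\beta\le\int_0^1\frac{\log(1+\chi\lambda)}{\chi}\,\mathrm d\lambda,\qquad\chi=\frac{\omega p}{f(t)}\ge2b\omega .$$
The integral decreases in $\chi$ from $1/2$, so $\beta\le\beta_0$ for a constant $\beta_0<1/2$.

Interpolate linearly between the two $i$th bins. For large $i$, the bounds $\alpha+\beta\le1$ and $\beta\le\beta_0$ give
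$$\delta c_i\le\beta_0(\delta t_i-\delta t_{i-1})=\beta_0(\delta a_i+\delta c_i).$$
Hence $\delta c_{i+1}\ge(1/\beta_0-1)\,\delta c_i$, with a factor greater than one. Both $c_i$ and $c_i'$ are eventually at most $1/\omega$, so $\delta c_i=0$ for all large $i$. By the claim, $\log f$ is affine on $\mathbb R$, again a contradiction.

**Part (ii).** Here $f$ is nondecreasing on its support, so $r<\infty$. If $l=-\infty$, apply (11) with $t^*=r$, counting $r$ as an edge. In either case the interior edges lie in a bounded interval that depends only on $f$, $b$ and $K$. By (5), the number of bins is bounded. By Lemma 3.1, it remains to prove regularity. We show that $\Phi$ is injective.

Let $Q$ be the quantile function, and use coordinates $q_i$ with $t_i=Q(q_i)$. They range over the convex set $0<q_1<\dots<q_{\nu-1}<1$, and $\dot q_i=y_i$. It suffices to show that $\sum_iy_i\dot\Phi_i>0$ for $y\ne0$, since integration along a segment then gives injectivity.

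Set $\dot t_0=\dot t_\nu=0$ and $\alpha_1=0$. Rearranging (7) by bins gives
$$\tfrac12\sum_{i=1}^{\nu-1}y_i\dot\Phi_i=\sum_{i=1}^\nu p_i\Big[\alpha_i\dot t_{i-1}^2+\beta_i\dot t_i^2-(\alpha_i\dot t_{i-1}+\beta_i\dot t_i)^2\Big]+b\sum_{i=1}^\nu\dot\mu_i(y_i-y_{i-1}).$$
Since $\alpha_i+\beta_i\le1$, the $i$th bracket is at least $\alpha_i\beta_i(\dot t_i-\dot t_{i-1})^2$. We have $\alpha_i\beta_i>0$ for $i\ge2$, and $\dot t_\nu=0$. So the first sum is positive when $y\ne0$.

For the second sum, let $Y$ be the piecewise linear function with $Y(q_i)=y_i$, where $q_0=0$ and $q_\nu=1$. Integration by parts gives $p_i\dot\mu_i=\int_{q_{i-1}}^{q_i}Q'Y$. Therefore
$$\sum_i\dot\mu_i(y_i-y_{i-1})=\int_0^1Q'YY'\,\mathrm dq=\frac12\int_0^\infty\!\!\int_{\{Q'>\lambda\}}(Y^2)'\,\mathrm dq\,\mathrm d\lambda .$$
The integrals converge absolutely, because $Y(q)=O(q)$ and $\int_0^1qQ'(q)\,\mathrm dq=r-\mathbb Em<\infty$. Since $Q'=1/f(Q)$ is nonincreasing, each set $\{Q'>\lambda\}$ is an interval $(0,q_\lambda)$. The inner integral equals $Y(q_\lambda)^2\ge0$. So the second sum is nonnegative, and $\Phi$ is injective. ∎

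## Appendix C. Proof of Theorem 4.2

For $b<0$, Theorem 3.2(ii) applies. Let $b>0$. A bin of length $\ell$ has
$$c(\ell)=1-\frac{\ell}{e^\ell-1},\qquad a(\ell)=\ell-c(\ell).$$
Both have positive derivative, and $a-c=\ell\coth(\ell/2)-2$ increases from $0$ to $\infty$. For $z>0$ define
$$\psi(z)=(c(\ell)+b)^2,\qquad\text{where }a(\ell)=b+\sqrt z .$$
Then
$$\psi'(z)=\frac{(c+b)\,c'}{(a-b)\,a'}>0,$$
and $\psi(z)-z$ has the sign of $2b-(a-c)$. So $\psi$ has a unique fixed point $z^*\in(b^2,(1+b)^2)$. It corresponds to the length $\ell^*$ with $a-c=2b$.

**Values of menus.** Suppose $G_i\in K$ and $w_i>G_i$ satisfy
$$w_{i-1}=G_i+\psi(w_i-G_i),\qquad i\ge1. \tag{12}$$
Starting from $0$, lay out bins whose lengths satisfy $a(\ell_i)=b+\sqrt{w_i-G_i}$, and assign $G_i$ to bin $i$. The lengths exceed $b$, so the bins cover $[0,\infty)$. With centroid decisions, the encoder's cost equals $w_{i-1}$ at the left edge of bin $i$ and $w_i$ at its right edge. By Lemma 2.2, this defines a consistent menu.

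Since $V'=2(m-b-u_C(m))$ almost everywhere, integration by parts gives
$$\mathbb EV=V(0)+\mathbb EV'=w_0-2b.$$
Also $\mathbb EV=v(C)+b^2$. The value of the menu is therefore $w_0-\kappa$, where $\kappa=b^2+2b$.

The same calculation applies to finitely many bins, the last being unbounded with $c=1$. Taking all $G_i=0$ recovers the finite-bin equilibria of [4]. Thus, with $z_1=(1+b)^2$ and $z_{j+1}=\psi(z_j)$, we have $z_j-\kappa\in\mathcal D_1$. The sequence $z_j$ decreases strictly to $z^*$.

**A covering claim.** Suppose $K$ contains $g_j=g+j\delta$ for $j=0,\dots,n$, where $0<n\delta<z^*$. Suppose also that $\psi'\ge1/(n+1)$ on $[z^*-n\delta,z^*+n\delta]$. Put $W=[g+z^*,g+n\delta+z^*]$. We claim that every point of $W-\kappa$ is the value of a consistent menu over $K$.

The map $T_j(w)=g_j+\psi(w-g_j)$ fixes $g_j+z^*$. By the bound on $\psi'$,
$$T_j(W)\supset\Big[g_j+z^*-\frac{j\delta}{n+1},\ \ g_j+z^*+\frac{(n-j)\delta}{n+1}\Big].$$
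These intervals cover $W$. Starting from any $w_0\in W$, we can therefore choose successively $G_i\in\{g_0,\dots,g_n\}$ and $w_i\in W$ satisfying (12). This proves the claim.

**Part (i).** Choose $n\ge1$ with $\psi'(z^*)>1/(n+1)$. By (2), $\mathcal D_n$ contains an arithmetic progression of $n+1$ terms with difference $z_j-z_{j+1}$, for every $j$. For large $j$ the claim applies, so $\mathcal D_{n+1}$ contains an interval. Theorem 2.1(ii) gives non-quantized equilibria.

**Part (ii).** As $\ell\to0$, we have $a,c\sim\ell/2$, $a',c'\to1/2$ and $a-c\sim\ell^2/6$. Hence, as $b\downarrow0$, we have $z^*\sim3b$ and $\psi'\to1$ uniformly on $[z^*/2,4z^*]$. Take $b$ so small that $2b<z^*<1/4$ and $\psi'\ge0.9$ on this interval.

Let $J$ be the first index with $z_J\le4z^*$. Then $z_J\ge\psi(4z^*)\ge3.7z^*$. For $j\ge J$,
$$z_j-z_{j+1}\le0.1(z_j-z^*)\le0.3z^*.$$
Apply the claim with $n=1$ to each pair $z_{j+1}-\kappa,\ z_j-\kappa$ in $\mathcal D_1$. The resulting intervals are adjacent, and $\mathcal D_2$ is closed. Therefore
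$$[g,\ g+2.7z^*]\subset\mathcal D_2,\qquad g=2z^*-2\kappa .$$

On $[0,1)$, put $u(m)=m$ and $G(m)=g+z^*-b^2+2b(1-m)$. These continuation values lie in $[g,g+2z^*]$. Cut $[1,\infty)$ into bins of length $\ell^*$, with centroid decisions and continuation distortion $g$.

At $m=1$ and at every later edge, the encoder's cost equals $g+z^*$ from both sides. By Lemmas 2.2 and 2.1, there is a three-stage equilibrium that reveals every $m_0\in(0,1)$. Appending non-informative stages covers $N>3$. ∎
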